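# One-sided and two-sided exponential rates for kernel density estimation from monotone Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential bounds for the kernel density estimator under association are usually derived from a decrease rate on the covariances. We determine what such a rate is needed for when the associated sample is a stationary, ergodic, stochastically monotone Markov chain on an interval, with a positive continuous marginal density. Overestimation at a point has probability exponentially small in $nh_n$, however slowly the covariances decrease. The exponent is exactly that of independent data wherever the transition law is continuous in the Kolmogorov distance. If $nh_n/\log n\to\infty$, the estimator is strongly consistent, uniformly on compact sets, again with no covariance rate. For these bandwidths, the probability of underestimation is $O(n^{-\alpha})$ if and only if the rank covariances are. When $h_n$ and $nh_n$ are also monotone, it is exponentially small in $nh_n$ if and only if they are. No mixing condition, irreducibility or transition density is assumed.

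## 1. Introduction

For independent data, the probability that the kernel estimator misses the density at a point by a fixed amount is exponentially small in $nh_n$, with an exponent found by Louani [15]. Less is known for samples that are associated in the sense of Esary, Proschan and Walkup [9]. Roussas [20] and Bagai and Prakasa Rao [3] proved consistency, and Henriques and Oliveira [12] obtained exponential bounds. For geometrically decreasing covariances and $h_n=n^{-\beta}$, $\beta<1/3$, the exponent in [12] is at most of order $n^{(1-3\beta)/2}$. That article also gives an example with polynomial covariances, where the bound is exponential in $1/h_n$ and the bandwidth decreases logarithmically. The later Bernstein inequalities of Doukhan and Neumann [7] and Merlevède, Peligrad and Rio [17] require geometric or stretched exponential decrease of the dependence coefficients.

The polynomial example of [12] suggests a question. Which part of an exponential bound depends on the covariances, and can the rate $e^{-cnh_n}$ survive when they decrease slowly? We answer it for a standard class of associated sequences, the stochastically monotone Markov chains of Daley [6]. We assume that the chain is real valued, stationary and ergodic, and that its marginal density is positive and continuous on an interval.

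The answer depends on the sign of the error. Overestimation always has the rate $e^{-cnh_n}$, and under a continuity condition at the point of estimation the constant is Louani's (Theorem 4.2). If $nh_n/\log n\to\infty$, the estimator is strongly consistent, uniformly on compact sets (Theorem 4.3). For the same bandwidths, the probability of underestimation decreases at a polynomial rate, or at a regular exponential rate no faster than $e^{-cnh_n}$, exactly when the rank covariances do (Theorem 4.4). Both structural assumptions matter. Kernel estimators can be inconsistent for general ergodic sequences (Györfi and Lugosi [11]), and Section 5 shows that Theorem 4.2 fails for general associated ones.

The closest results we know for Markov samples use transition densities or regeneration. Yakowitz [21] proved consistency without mixing rates, under assumptions on transition densities. Azaïs, Delyon and Portier [2] treated Harris chains in $\mathbb R^d$ whose return times have a moment of order $p>2$. They proved uniform convergence in probability of the centered estimator under a condition which, for $d=1$, reads $nh_n^{p/(p-1)}/\log n\to\infty$. Bertail and Portier [4] obtained rates under polynomial or exponential moments of the regeneration times. For monotone chains, and on compact sets, Theorem 4.3 removes the regeneration, the moment condition and the additional restriction on the bandwidth.

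Our proofs use several known ideas. Comparing two copies of a monotone chain until their order is reversed goes back to Dubins and Freedman [8] and Bhattacharya and Lee [5]. We use it in the form given by Kamihigashi and Stachurski [13]. Lund and Tweedie [16] related convergence rates of ordered chains to hitting times, and Glynn and Infanger [10] studied their Poisson equation. Lemma 3.2 is a discounted variant of Khas'minskii's lemma [14]. Lemma 3.4 uses a state-dependent drift, as in Meyn and Tweedie [18], and has an analogue for expanding maps in Alves, Freitas, Luzzatto and Vaienti [1]. The starting point here is Lemma 3.1, an argument in the style of Kac's recurrence theorem. It shows that the chain forgets its initial position *within a compact set* at a summable rate, even when its covariances are not summable.

## 2. Definitions and assumptions

Let $S$ be an open interval, possibly unbounded, and let $\mathcal G$ be the set of nondecreasing functions from $S$ to $[0,1]$. A Markov kernel $P$ on $S$ is *stochastically monotone* if $Pg\in\mathcal G$ for all $g\in\mathcal G$. We study
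$$\hat f_n(x)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big)$$
under the following assumptions.

**(A1)** $X_0,X_1,\dots$ is a stationary ergodic Markov chain on $S$ with a stochastically monotone kernel $P$. Its marginal law $\pi$ has a density $f$ that is positive and continuous on $S$.

**(A2)** $K$ is a probability density of bounded variation, and $|u|K(u)\to0$ as $|u|\to\infty$.

**(A3)** $h_n\to0$ and $nh_n\to\infty$.

We write $\mathbb P_y,\mathbb E_y$ for the chain started at $y$, $F$ for the distribution function of $\pi$, $\bar F=1-F$, and $\mu$ for the median. A *compact interval* is always a nondegenerate compact subinterval of $S$.

The chain can be realized as $X_{n+1}=\Phi(X_n,U_{n+1})$, where the $U_n$ are independent and uniform and the conditional quantile function $\Phi$ is nondecreasing in both arguments. Hence the chain is associated. For the same reason, the expectation under $\mathbb P_y$ of a nonnegative nondecreasing function of the path is nondecreasing in $y$.

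Dependence will be measured by
$$\gamma_k=\operatorname{Cov}(F(X_0),F(X_k)),\qquad H_k=\sup_{s,t}\operatorname{Cov}(1_{\{X_0>s\}},1_{\{X_k>t\}}).$$
The *rank covariance* $\gamma_k$ needs no moment assumption. If $X_0$ has finite variance and $f$ is bounded, Hoeffding's formula gives
$$(\inf\nolimits_S f)^2\operatorname{Cov}(X_0,X_k)\le\gamma_k\le(\sup\nolimits_S f)^2\operatorname{Cov}(X_0,X_k).$$

**Lemma 2.1.** *Suppose (A1) holds, and let $k\ge1$.*

(a) *We have $H_k=\sup_{g\in\mathcal G}\pi((P^kg-\pi g)_+)$. For $g\in\mathcal G$ and $y\in S$,*
$$|P^kg(y)-\pi g|\le H_k/\min(F(y),\bar F(y)).\tag{2.1}$$

(b) *For $A\in\sigma(X_0,\dots,X_n)$, $t\in S$ and $\delta>0$,*
$$\mathbb P(A,\ X_{n+k}>t)\le(\bar F(t)+\delta)\,\mathbb P(A)+2\gamma_k/\delta .$$

(c) *We have $\gamma_k\le H_k\le3\sqrt{\gamma_k}$, and $H_k$ decreases to zero.*

*Proof.* For $g\in\mathcal G$, the function $w=P^kg-\pi g$ is nondecreasing and centered. Therefore
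$$\chi(u)=\int_u^1w(F^{-1}(r))\,dr=\operatorname{Cov}(1_{\{F(X_0)>u\}},g(X_k))$$
is concave, vanishes at $0$ and $1$, and has maximum $\pi(w_+)$. Since $g$ is a mixture of indicators of half-lines, the formula for $H_k$ follows. Inequality (2.1) follows from $w(y)\bar F(y)\le\pi(w_+)$ and $-w(y)F(y)\le\pi(w_-)=\pi(w_+)$.

Concavity also gives
$$\pi(w_+)\le2\int_0^1\chi(u)\,du=2\operatorname{Cov}(F(X_0),g(X_k)).$$
Take $g=\min\{1,(1+(F-F(t))/\delta)_+\}$. Then $g\ge1_{(t,\infty)}$ and $\pi g\le\bar F(t)+\delta$. As $F/\delta-g$ is nondecreasing, the last covariance is at most $\gamma_k/\delta$. Now (b) follows from $\mathbb E[1_AP^kg(X_n)]\le\mathbb P(A)\pi g+\pi(w_+)$.

Taking $g=F$ gives $\gamma_k\le H_k$. Part (b) gives $H_k\le\delta+2\gamma_k/\delta$ for all $\delta>0$, so $H_k\le3\sqrt{\gamma_k}$. By (a) and $P\mathcal G\subset\mathcal G$, the sequence $H_k$ is nonincreasing. Ergodicity gives $n^{-1}\sum_{k\le n}\gamma_k\to0$, so $H_k\to0$. ∎

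The influence of the starting point is measured by
$$d_k(y,y')=\sup_{g\in\mathcal G}\big(P^kg(y')-P^kg(y)\big).$$
This vanishes for $y\ge y'$. For $y<y'$ it is the Kolmogorov distance between $P^k(y,\cdot)$ and $P^k(y',\cdot)$. It is nonincreasing in $k$ and $y$, and nondecreasing in $y'$. For a compact interval $J=[a,b]$ and $x\in S$, put
$$d_k(J)=d_k(a,b),\qquad D(J)=\sum_{k\ge1}d_k(J),\qquad D(x)=\inf\{D(J):x\in\operatorname{int}J\}.$$

Let $\psi\ge0$ have bounded variation and vanish at $\pm\infty$, and let $v(\psi)$ be half its total variation. Then $\psi=v(\psi)(g_1-g_2)$ with $g_1,g_2$ nondecreasing and $[0,1]$-valued. Also $\psi\le v(\psi)$ and $v(\psi1_J)\le v(\psi)$. For $y\le y'$ in $J$, both differences $P^kg_i(y')-P^kg_i(y)$ lie in $[0,d_k(J)]$. Writing $\pi_J=\pi(\,\cdot\mid J)$, we obtain
$$|P^k\psi(y)-\pi_JP^k\psi|\le v(\psi)\,d_k(J)\quad(y\in J),\qquad\pi_JP^k\psi\le\frac{\pi\psi}{\pi(J)}.\tag{2.2}$$

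Let $\Psi_h(J,V)$ be the set of such functions that vanish outside $J$ and satisfy $v(\psi)\le V$ and $\pi\psi\le Vh$. Define
$$W_n(\psi)=\sum_{i=1}^n\psi(X_i),\qquad N_n(C)=\#\{1\le i\le n:X_i\notin C\}.$$

Finally, we introduce two kinds of *rate classes* of nonnegative sequences.

- For $\alpha>0$, the class $\mathcal R_\alpha$ consists of the sequences that are $O(n^{-\alpha})$.
- Call $\varphi:\mathbb N\to(0,\infty)$ *regular* if $\varphi(n)$ is nondecreasing, $\varphi(n)/n$ is nonincreasing and $\varphi(n)/\log n\to\infty$. The class $\mathcal R_\varphi$ consists of the sequences that are $O(e^{-c\varphi(n)})$ for some $c>0$.

A regular function is subadditive. Every rate class contains the geometrically decreasing sequences. It is closed under sums and under the substitution $u_n\mapsto u_{\lfloor\eta n\rfloor}$ for $0<\eta<1$.

## 3. Some preliminary results

Throughout this section we suppose that (A1) holds. The first lemma bounds $D(J)$ in terms of the dependence at a single lag.

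**Lemma 3.1.** *Let $J=[a,b]$ be a compact interval. If $m\ge1$ and $H_m\le\frac14\min(F(a),\bar F(b))$, then*
$$D(J)\le\frac{16\,m}{F(a)\bar F(b)}.$$
*In particular, $D(J)$ is always finite.*

*Proof.* Let $X'$ be an independent copy of $X$ and put $Z_k=(X_k,X_k')$. For $z=(y,y')$ and $g\in\mathcal G$,
$$P^{k+j}g(y')-P^{k+j}g(y)=\mathbb E_z[P^kg(X_j')-P^kg(X_j)].$$
Consequently,
$$d_{k+j}(z)\le1_{\{y<y'\}}\,\mathbb E_zd_k(Z_j).\tag{3.1}$$
Let $e_k=\mathbb Ed_k(Z_0)\in[0,1]$. By (3.1) and stationarity,
$$e_{k+m}\le\mathbb E[d_k(Z_m);X_0<X_0']=e_k-\mathbb E[d_k(Z_m);X_0\ge X_0'].$$
The last expectation is at least $p\,d_k(J)$, where
$$p=\mathbb P(X_0>\mu,X_m\le a)\,\mathbb P(X_0'\le\mu,X_m'>b)\ge\Big(\frac{F(a)}2-H_m\Big)\Big(\frac{\bar F(b)}2-H_m\Big)\ge\frac{F(a)\bar F(b)}{16}.$$
Summing over $k\ge1$ gives $pD(J)\le e_1+\dots+e_m\le m$. A suitable $m$ exists by Lemma 2.1(c). ∎

The next lemma controls generating functions without approximating by independent variables.

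**Lemma 3.2.** *Let $J$ be a compact interval, and let $V,\kappa>0$ satisfy $VD(J)+1/\kappa<1$. There are $t_0>0$ and $M<\infty$ such that*
$$\mathbb E\prod_{i=1}^n(1+\psi(X_i))\le M\exp(\kappa n\,\pi\psi)$$
*for all $n$ and all $\psi\ge0$ vanishing outside $J$ with $v(\psi)\le V$ and $\pi\psi\le t_0$.*

*Proof.* Choose $\eta>0$ and a compact interval $C\supset J$ such that
$$\rho=VD(J)+\frac1{\kappa\pi(C)}+2\eta<1.$$
By Lemma 3.1 there is $r\ge1$ with $V\sum_{k>r}d_k(C)\le\eta$. Set $t_0=\eta\pi(J)/r$.

We may assume $\lambda=\kappa\,\pi\psi>0$. Let $G=\sum_{k\ge1}e^{-\lambda k}P^k\psi$. Apply (2.2) on $J$ for $k\le r$ and on $C$ for $k>r$. For $y\in J$ this gives
$$G(y)\le\frac{r\,\pi\psi}{\pi(J)}+VD(J)+\frac{\pi\psi}{\lambda\pi(C)}+\eta\le\rho .$$
The function $u=G+1-\rho$ is therefore at most $1$ on $J$, so $(1+\psi)u\le u+\psi$ everywhere. Since $e^{-\lambda}P(G+\psi)=G$, it follows that $e^{-\lambda}P((1+\psi)u)\le u$. Thus
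$$e^{-\lambda n}u(X_n)\prod_{i=1}^n(1+\psi(X_i))$$
is a supermartingale. Its initial expectation is $\pi u\le1/\kappa+1-\rho\le1$. As $u\ge1-\rho$, we may take $M=1/(1-\rho)$. ∎

For lower bounds we work with blocks of length of order $1/h$.

**Lemma 3.3.** *Let $J,C$ be compact intervals, $V>0$ and $B=V(1+2/\pi(J)+D(J))$. For $\psi\in\Psi_h(J,V)$, $1\le L\le2/h$ and $y\in C$,*
$$\mathbb E_yW_L(\psi)^2\le2B^2,\qquad\mathbb E_yW_L(\psi)\ge L\,\pi\psi-B\pi(C^c)-o(1).$$
*Here $o(1)$ tends to zero as $h\to0$, uniformly in $\psi$, $L$ and $y$.*

*Proof.* By (2.2), $\psi(z)+\mathbb E_zW_L(\psi)\le B$ for $z\in J$. Stopping at the first entrance into $J$ shows that $\mathbb E_zW_L(\psi)\le B$ for all $z\in S$. The first assertion now follows from the Markov property and
$$W_L(\psi)^2\le2\sum_{i=1}^L\psi(X_i)\sum_{j=i}^L\psi(X_j).$$

By stationarity, $\sum_{i=1}^L\pi_CP^i\psi\ge L\pi\psi-B\pi(C^c)$. Discard the first $r$ terms of $\sum_{i=1}^LP^i\psi(y)$ and use (2.2) on $C$. This gives
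$$\mathbb E_yW_L(\psi)\ge L\pi\psi-B\pi(C^c)-\frac{rVh}{\pi(C)}-V\sum_{i>r}d_i(C).$$
Take $r=\lfloor h^{-1/2}\rfloor$ and apply Lemma 3.1. ∎

We shall twice use the following counting remark. Given a set $A$ of positive integers, define its *$L$-spaced times* by $T_1=\min A$ and $T_{j+1}=\min\{i\in A:i\ge T_j+L\}$. The intervals $[T_j,T_j+L)$ cover $A$, so
$$\#(A\cap[1,n])>rL\quad\Longrightarrow\quad T_r+L\le T_{r+1}\le n.\tag{3.2}$$

The last lemma identifies the covariance rate with the probability of a long stay near the ends of $S$.

**Lemma 3.4.** *For any rate class $\mathcal R$, the following are equivalent.*

(i) *$(\gamma_n)\in\mathcal R$.*

(ii) *For some $a,b\in S$, both $\mathbb P(X_1,\dots,X_n<a)$ and $\mathbb P(X_1,\dots,X_n>b)$ belong to $\mathcal R$.*

(iii) *For each $\eta>0$ there is a compact interval $C$ such that $\mathbb P(N_n(C)>\eta n)$ belongs to $\mathcal R$.*

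*Proof.* In the first two implications we treat the upper end of $S$. The lower end is handled by passing to $-X$. Write $q_n=\mathbb P(X_1,\dots,X_n>b)$.

*(i) implies (ii), for $\mathcal R_\alpha$.* Choose $b$ with $\bar F(b)=\delta=2^{-\alpha-2}$. Lemma 2.1(b) gives
$$q_{2n}\le2^{-\alpha-1}q_n+2\gamma_n/\delta .$$
Hence $n^\alpha q_n$ is bounded along the powers of two. Since $q_n$ is nonincreasing, it is bounded along all integers.

*(i) implies (ii), for $\mathcal R_\varphi$.* By Lemma 2.1(c), $H_k\le Ae^{-c\varphi(k)}$ for some $A,c>0$. Let $w=\bar F^{-1/2}$, so that $w\ge1$, $\pi w=2$ and $\pi(w>u)\le u^{-2}$. Applying Lemma 2.1(a) to the functions $1_{\{w>u\}}$, we get
$$\bar F(y)\,(P^kw(y)-2)\le\pi\big((P^kw-2)_+\big)\le\int_0^\infty\min(H_k,u^{-2})\,du=2\sqrt{H_k}.$$
Let $\ell(y)$ be the least $k\ge1$ with $Ae^{-c\varphi(k)}\le\bar F(y)^2$. Then $P^{\ell(y)}w(y)\le4$. By minimality of $\ell(y)$ and subadditivity of $\varphi$,
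$$e^{\delta\varphi(\ell(y))}\le A'w(y)^{1/2},$$
where $\delta=c/8$ and $A'$ is a constant. Choose $b$ with $w(b)^{1/2}\ge4A'$. Then
$$e^{\delta\varphi(\ell(y))}P^{\ell(y)}w(y)\le w(y)\qquad(y>b).$$

Put $\tau_0=1$ and $\tau_{j+1}=\tau_j+\ell(X_{\tau_j})$, and let $\sigma$ be the first $j$ with $X_{\tau_j}\le b$. By subadditivity, the process $e^{\delta\varphi(\tau_j)}w(X_{\tau_j})$, stopped at $\sigma$, is a supermartingale. On $\{X_1,\dots,X_n>b\}$ we have $\tau_{n\wedge\sigma}>n$. Therefore $q_n\le2e^{\delta\varphi(1)}e^{-\delta\varphi(n)}$.

*(ii) implies (iii).* Let $T=\inf\{k\ge1:X_k\le b\}$. Ergodicity gives $p=\mathbb P(X_0\le b<X_1)>0$. By monotonicity and stationarity,
$$p\,\mathbb P_b(T>k)\le\mathbb P(X_0\le b;\ X_1,\dots,X_{k+1}>b)=q_{k+1}-q_{k+2}.$$
Hence $\sum_{k\ge n}\mathbb P_b(T>k)\le q_{n+1}/p$.

Fix $0<\eta<1$. We choose a function $\Theta$ and numbers $m,\lambda$ according to the class.

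- For $\mathcal R_\alpha$, the last bound gives $\mathbb P_b(T>k)=O(k^{-1-\alpha})$. Take
$$\Theta(k)=(1+k)^{\alpha/2},\qquad m=\eta n/4,\qquad\lambda=\frac{\alpha\log(1+m)}{2m}.$$
- For $\mathcal R_\varphi$, it gives $\mathbb P_b(T\ge k)=O(e^{-2\delta\varphi(k)})$ for some $\delta>0$. Take
$$\Theta(k)=e^{\delta\varphi(k)},\qquad m=n,\qquad\lambda=\delta\varphi(n)/n.$$

In both cases $\mathbb E_b[T\Theta(T)]<\infty$ and $e^{\lambda(T\wedge m)}\le\Theta(T)$. Moreover, the sequence $n\mathbb P_b(T>m)+e^{-\lambda\eta n/2}$ belongs to $\mathcal R$.

For $b'>b$, let $\xi=\#\{1\le k<T:X_k>b'\}$. We have $\xi\le T$, and $\xi\to0$ almost surely as $b'\uparrow\sup S$. So we can fix $b'\in S$ with $\mathbb E_b[\xi\Theta(T)]\le\eta/2$. Using $e^x\le1+xe^x$, we obtain
$$\mathbb E_be^{\lambda(\xi\wedge m)}\le e^{\lambda\eta/2},\qquad\mathbb P_b(\xi>m)\le\mathbb P_b(T>m).$$
Since $\xi$ is a nondecreasing function of the path, the same upper bounds hold from every starting point $y\le b$.

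Split the stationary path at its successive visits to $(-\infty,b]$. Then $\#\{1\le i\le n:X_i>b'\}$ is at most $T-1$ plus the sum of the values of $\xi$ over the next $n$ excursions. Truncate these values at $m$. The strong Markov property and Markov's inequality give
$$\mathbb P\big(\#\{1\le i\le n:X_i>b'\}>2\eta n\big)\le q_{\lfloor\eta n\rfloor}+n\mathbb P_b(T>m)+e^{-\lambda\eta n/2}.$$
The right side belongs to $\mathcal R$. Adding the bound for the lower end proves (iii), as $\eta$ is arbitrary.

*(iii) implies (i).* With $Z$ and $e_n$ as in Lemma 3.1, let $\tau=\inf\{k\ge0:X_k\ge X'_k\}$. For $g\in\mathcal G$,
$$(P^ng(y')-\pi g)_+\le\int d_n(y,y')\,\pi(dy).$$
Lemma 2.1 and iteration of (3.1) therefore give
$$\gamma_n\le H_n\le e_n\le\mathbb P(\tau>n).$$

Take $C$ from (iii) with $\eta=1/4$. By (2.1) there is $L$ such that $P^L(y,(\mu,\infty))\in[1/4,3/4]$ for all $y\in C$. From any point of $C^2$, the event $X_L>\mu\ge X_L'$ thus has probability at least $1/16$.

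If each copy spends at most $n/4$ of the times $1,\dots,n$ outside $C$, then $Z_i\in C^2$ for at least $n/2$ of them. Apply (3.2) and the strong Markov property at the $L$-spaced visits to $C^2$, with $r=\lfloor n/(2L)\rfloor-1$. We get
$$\mathbb P(\tau>n)\le2\,\mathbb P(N_n(C)>n/4)+(15/16)^r,$$
which proves (i). ∎

## 4. Main results

We begin with a deviation bound in which no covariance rate appears.

**Lemma 4.1.** *Suppose (A1) holds. Given a compact interval $J$ and $V,\varepsilon>0$, there is $\eta>0$ with the following property. For each compact interval $C$ with $\pi(C^c)\le\eta$, there are $c,M,h_0>0$ such that*
$$\mathbb P\big(W_n(\psi)>n\pi\psi+\varepsilon nh\big)\le Me^{-cnh},\tag{4.1}$$
$$\mathbb P\big(W_n(\psi)<n\pi\psi-\varepsilon nh,\ N_n(C)\le\eta n\big)\le Me^{-cnh}\tag{4.2}$$
*for all $n$, all $h\le h_0$ and all $\psi\in\Psi_h(J,V)$.*

*Proof.* For $\theta>0$, convexity gives $e^{\theta\psi}\le1+\theta'\psi$ with $\theta'=(e^{\theta V}-1)/V$. As $\theta\to0$, we have $\theta'/\theta\to1$, and Lemma 3.2 applies to $\theta'\psi$ with $\kappa$ arbitrarily close to $1$. Fix $\theta$ and $\kappa$ with $\kappa\theta'\le\theta(1+\varepsilon/(2V))$. For small $h$,
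$$\mathbb Ee^{\theta W_n(\psi)}\le M\exp(\theta n\pi\psi+\theta\varepsilon nh/2),$$
and (4.1) follows.

For (4.2), take $B\ge V$ from Lemma 3.3. We may assume $\varepsilon\le B$ and $h\le1$. Put
$$\eta=\frac{\varepsilon}{8B},\qquad\theta=\frac{\varepsilon}{4B^2},\qquad L=\lceil1/h\rceil .$$
For small $h$ and $y\in C$, Lemma 3.3 gives $\mathbb E_yW_L(\psi)\ge L\pi\psi-\varepsilon/4$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$\mathbb E_ye^{-\theta W_L(\psi)}\le\exp\big(-\theta(L\pi\psi-\varepsilon/2)\big).\tag{4.3}$$

Let $T_j$ be the $L$-spaced visits to $C$, which are finite by ergodicity, and let $r=\lfloor(1-\eta)n/L\rfloor-1$. If $r<1$, then $nh<5$ and it suffices to enlarge $M$. Otherwise, on $\{N_n(C)\le\eta n\}$, (3.2) shows that the $r$ disjoint blocks $(T_j,T_j+L]$, $j\le r$, lie in $[1,n]$. So $W_n(\psi)$ is at least the sum over these blocks.

By (4.3) and the strong Markov property, the probability in (4.2) is at most
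$$\exp\big(\theta[(n-rL)\pi\psi+r\varepsilon/2-\varepsilon nh]\big).$$
Since $n-rL\le\eta n+2L$ and $r\le nh$, this is at most $\exp(\theta[4V-\varepsilon nh/4])$. ∎

To pass to the estimator, write $h=h_n$. For an integrable function $Q\ge0$ and a compact interval $J$, put
$$Q_x(y)=Q\Big(\frac{x-y}h\Big)1_J(y).$$
By (A2), (A3) and the continuity of $f$,
$$\hat f_n(x)=\frac{W_n(K_x)}{nh}+o(1),\qquad\frac{\pi Q_x}h\to f(x)\int Q.\tag{4.4}$$
Both statements are uniform for $x$ in compact subsets of $\operatorname{int}J$. The first is also uniform in the sample: its error is at most $h^{-1}\sup_{|u|\ge\delta/h}K(u)$, where $\delta$ is the distance from $x$ to $J^c$.

**Theorem 4.2.** *Suppose (A1)–(A3) hold. Let $x\in S$ and $\varepsilon>0$.*

(a) *We have $D(x)<\infty$ and*
$$\limsup_{n\to\infty}\frac1{nh_n}\log\mathbb P\big(\hat f_n(x)>f(x)+\varepsilon\big)\le-\frac{2\big(\sqrt{f(x)+\varepsilon}-\sqrt{f(x)}\big)^2}{v(K)\,(1+2D(x))}<0.$$

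(b) *If, in addition, $y\mapsto P(y,\cdot)$ is continuous at $x$ in the Kolmogorov distance, then*
$$\lim_{n\to\infty}\frac1{nh_n}\log\mathbb P\big(\hat f_n(x)>f(x)+\varepsilon\big)=-\sup_{\theta\ge0}\Big\{\theta(f(x)+\varepsilon)-f(x)\int(e^{\theta K(u)}-1)\,du\Big\}.$$
*This is the limit for an independent sample with density $f$.*

*Proof.* Let
$$\Lambda_n(\theta)=\frac1{nh}\log\mathbb E\exp(\theta nh\hat f_n(x)).$$

(a) Finiteness of $D(x)$ follows from Lemma 3.1. Put $v=v(K)$ and $w=v(D(x)+\frac12)$, and let $0<\theta<1/w$. We have $e^{\theta K}\le1+\theta'K$, where
$$\theta'=\frac{e^{\theta v}-1}v\le\frac\theta{1-\theta v/2}.$$
In particular $\theta'vD(x)<1$. Apply Lemma 3.2 to $\theta'K_x$ on a small interval $J$ around $x$, use (4.4), and then let $J$ shrink to $x$. This gives
$$\limsup_n\Lambda_n(\theta)\le\frac{\theta'f(x)}{1-\theta'vD(x)}\le\frac{\theta f(x)}{1-\theta w}.$$
Markov's inequality with $1-\theta w=\sqrt{f(x)/(f(x)+\varepsilon)}$ proves (a).

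(b) Fix $\theta>0$. Put $Q=e^{\theta K}-1$ and $\Lambda(\theta)=f(x)\int Q$. By (4.4),
$$\exp(\theta nh\hat f_n(x))=e^{o(nh)}\prod_{i=1}^n(1+Q_x(X_i)).$$
As $J$ shrinks to $x$, we have $d_k(J)\le d_1(J)\to0$. Lemma 3.1 and dominated convergence give $D(x)=0$. For every $\kappa>1$, Lemma 3.2 therefore applies to $Q_x$ on a small enough $J$. Thus $\limsup\Lambda_n(\theta)\le\Lambda(\theta)$.

For the reverse inequality, fix $J$ and $V$ such that $Q_x\in\Psi_h(J,V)$ for large $n$. Let $0<s<1$, $L=\lceil s/h\rceil$ and $W=W_L(Q_x)$. Then $L\to\infty$ and $L\pi Q_x\to s\Lambda(\theta)$. Let $C$ be a compact interval. By Lemma 3.3, the Cauchy–Schwarz inequality and (2.1), uniformly in $y\in C$,
$$\begin{aligned}\mathbb E_y\Big[\prod_{i=1}^L(1+Q_x(X_i));X_L\in C\Big]&\ge1+\mathbb E_yW-\mathbb E_y[1+W;X_L\notin C]\\&\ge1+s\Lambda(\theta)-B\pi(C^c)-(1+2B)\sqrt{\pi(C^c)}-o(1).\end{aligned}$$
If $C$ is large enough, the right side eventually exceeds $1+s\Lambda(\theta)-s^2$. Iterating over consecutive blocks gives
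$$\mathbb E\prod_{i=1}^n(1+Q_x(X_i))\ge\pi(C)\,(1+s\Lambda(\theta)-s^2)^{\lfloor n/L\rfloor}.$$
Hence $\liminf\Lambda_n(\theta)\ge s^{-1}\log(1+s\Lambda(\theta)-s^2)$. Letting $s\to0$, we conclude that $\Lambda_n\to\Lambda$ on $(0,\infty)$.

We finish with the usual change of measure (see Plachky and Steinebach [19]). The function $\Lambda$ is smooth and strictly convex, with $\Lambda'(0)=f(x)$ and $\Lambda'(\infty)=\infty$. Let $\theta_0>0$ solve $\Lambda'(\theta_0)=f(x)+\varepsilon$. Markov's inequality at $\theta_0$ gives the upper bound.

For $\theta>\theta_0$, tilt $\mathbb P$ by $\exp(\theta nh\hat f_n(x))$. Because $\Lambda_n\to\Lambda$ near $\theta$, under the tilted laws $\hat f_n(x)$ converges in probability to $\Lambda'(\theta)>f(x)+\varepsilon$. The lower limit in (b) is therefore at least $\Lambda(\theta)-\theta\Lambda'(\theta)$. Let $\theta\downarrow\theta_0$. ∎

The uniform version needs only the bandwidth condition familiar from independent samples. No Lipschitz condition on $K$ is required.

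**Theorem 4.3.** *Suppose (A1)–(A3) hold and $nh_n/\log n\to\infty$. For each compact interval $I$ and $\varepsilon>0$, there is $c>0$ such that, for large $n$,*
$$\mathbb P\Big(\sup_I(\hat f_n-f)>\varepsilon\Big)\le e^{-cnh_n}.\tag{4.5}$$
*Moreover, $\sup_I|\hat f_n-f|\to0$ and $\int|\hat f_n-f|\to0$ almost surely.*

*Proof.* Choose $J$ with $I\subset\operatorname{int}J$. Write $K=K_1-K_2$, where each $K_i$ is nondecreasing from $0$ to $v(K)$. For $\beta>0$, let
$$K^+(u)=K_1(u+\beta)-K_2(u-\beta),\qquad K^-(u)=\big(K_1(u-\beta)-K_2(u+\beta)\big)_+ .$$
Then $K^-(u)\le K(u+t)\le K^+(u)$ for $|t|\le\beta$. Also $v(K^\pm)\le v(K)$ and $\int(K^+-K^-)\le4\beta v(K)$.

Take a grid of $O(1/h)=O(n)$ points of $I$ such that every $x\in I$ is within $\beta h$ of a grid point $z$. Then $K_z^-\le K_x\le K_z^+$. By (4.4), for small $\beta$ and large $n$,
$$|h^{-1}\pi K^\pm_z-f(x)|\le\varepsilon/3,\qquad|\hat f_n(x)-(nh)^{-1}W_n(K_x)|\le\varepsilon/3.$$
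The functions $K_z^\pm$ belong to $\Psi_h(J,V)$ for a fixed $V$. Apply Lemma 4.1 to them with $\varepsilon/3$ and sum over the grid. The factor $O(n)$ is absorbed because $nh/\log n\to\infty$. This proves (4.5).

The same argument gives $\eta>0$ such that, for each compact interval $C$ with $\pi(C^c)\le\eta$, some $c>0$ and all large $n$,
$$\mathbb P\Big(\sup_I|\hat f_n-f|>\varepsilon,\ N_n(C)\le\eta n\Big)\le e^{-cnh_n}.\tag{4.6}$$
Choose $C$ with $\pi(C^c)<\eta$. By the ergodic theorem, almost surely $N_n(C)\le\eta n$ for all large $n$. The right side of (4.6) is summable, so the Borel–Cantelli lemma gives uniform convergence on $I$. Convergence in $L^1$ follows by exhausting $S$ with compact intervals and applying Scheffé's lemma. ∎

We can now characterize the two-sided rates.

**Theorem 4.4.** *Suppose (A1)–(A3) hold and $nh_n/\log n\to\infty$. Let $\mathcal R$ be either $\mathcal R_\alpha$ with $\alpha>0$, or $\mathcal R_\varphi$ with $\varphi$ regular and $\varphi(n)=O(nh_n)$. The following are equivalent.*

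(a) *The rank covariances $(\gamma_n)$ belong to $\mathcal R$.*

(b) *For every compact interval $I$ and every $\varepsilon>0$, the sequence $\mathbb P(\sup_I|\hat f_n-f|>\varepsilon)$ belongs to $\mathcal R$.*

(c) *For some $x\in S$ and some $0<\varepsilon<f(x)$, the sequence $\mathbb P(\hat f_n(x)<f(x)-\varepsilon)$ belongs to $\mathcal R$.*

*In particular, let $h_n$ be nonincreasing and $nh_n$ nondecreasing. Then the probabilities in (b) are all exponentially small in $nh_n$ if and only if $\gamma_n=O(e^{-cnh_n})$ for some $c>0$.*

*Proof.* Assume (a), and take $\eta$ from (4.6). By Lemma 3.4 there is $C$ such that $\mathbb P(N_n(C)>\eta n)$ belongs to $\mathcal R$. Enlarging $C$ preserves this property, so we may suppose $\pi(C^c)\le\eta$. Since $(e^{-cnh_n})\in\mathcal R$, inequality (4.6) gives (b).

Clearly (b) implies (c).

Assume (c), and choose $a<x<b$ in $S$. If $X_1,\dots,X_n$ are all below $a$ or all above $b$, then (4.4) shows that $\hat f_n(x)<f(x)-\varepsilon$ once $n$ is large. So condition (ii) of Lemma 3.4 holds, and (a) follows. ∎

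## 5. Some examples

**Geometric covariances.** If $\gamma_n=O(\rho^n)$ with $\rho<1$ and $h_n=n^{-\beta}$, Theorem 4.4 gives the uniform two-sided bound $O(\exp(-cn^{1-\beta}))$ for every $0<\beta<1$. An example is $X_{n+1}=(X_n+\zeta_{n+1})/2$ on $(0,1)$, with independent fair digits $\zeta_n\in\{0,1\}$. Here $\gamma_n=2^{-n}/12$. This chain is neither irreducible nor strongly mixing, and all its joint laws are singular.

**The constant in Theorem 4.2.** Let the chain stay where it is with probability $p\in(0,1)$, and otherwise move to a fresh draw from $\pi$. Then $d_k(J)=p^k$ and $D(x)=p/(1-p)$. For $K=1_{[-1/2,1/2]}$, summing the covariances gives
$$nh_n\operatorname{Var}\hat f_n(x)\to\sigma^2=f(x)(1+2D(x)).$$
As $\varepsilon\to0$, the bound in Theorem 4.2(a) is equivalent to $-\varepsilon^2/(2\sigma^2)$, the Gaussian exponent for this variance.

This chain also shows that part (b) needs a condition at $x$. If $X_1$ falls in the window of the kernel and is repeated $\lceil(f(x)+\varepsilon)nh_n\rceil$ more times, then $\hat f_n(x)>f(x)+\varepsilon$. When $nh_n/\log n\to\infty$, the lower limit of the normalized logarithmic probability is therefore at least $-(f(x)+\varepsilon)\log(1/p)$. For large $\varepsilon$ this exceeds the independent limit, which is of order $-\varepsilon\log\varepsilon$.

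**Slowly decreasing covariances.** Let $f$ be a positive, continuous, nonincreasing density on $(0,\infty)$. Since $\log F$ is concave, $F(t)/F(t+1)$ is a distribution function on $(0,\infty)$. Let the $\zeta_n$ be independent with this distribution, and define
$$X_{n+1}=\max(X_n-1,\zeta_{n+1}).$$
This chain is stochastically monotone, and
$$P^n(y,(0,t])=1_{\{y\le t+n\}}\,\frac{F(t)}{F(t+n)}.$$
So $\pi$ is its unique invariant law, and (A1) holds. Furthermore,
$$\operatorname{Cov}(1_{\{X_0>s\}},1_{\{X_n>t\}})=F(t)\Big[\frac{F(s\wedge(t+n))}{F(t+n)}-F(s)\Big].$$
This is at most $\bar F(n)$, and for $s,t\le1$ it is at least $F(s)F(t)\bar F(n+1)$. Integrating with respect to $\pi\otimes\pi$, we find
$$c\,\bar F(n+1)\le\gamma_n\le\bar F(n)$$
for some $c>0$. The covariances can thus decrease arbitrarily slowly, and Theorems 4.2(a) and 4.3 still apply. Theorem 4.2(b) applies at every $x\in(0,1)$, because $P(y,\cdot)$ does not depend on $y\le1$.

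Now take $\bar F(t)=(1+t)^{-\alpha}$ and suppose $nh_n/\log n\to\infty$. For $0<\varepsilon<f(x)$ and large $n$,
$$\mathbb P(\hat f_n(x)>f(x)+\varepsilon)\le e^{-cnh_n},\qquad\mathbb P(\hat f_n(x)<f(x)-\varepsilon)\asymp n^{-\alpha}.$$
The upper bound in the second relation is Theorem 4.4. The lower bound comes from the event $\{X_1>x+n\}$, on which the whole sample exceeds $x+1$. The same arguments apply to the chain $F(X_n)$, which has uniform marginals and ordinary covariances of order $n^{-\alpha}$.

**Association without the Markov property.** With the chain $X_n$ just constructed, let
$$Y_n=G_n+1_{\{X_n>1\}},$$
where the $G_n$ are independent standard normal variables, independent of $X$. The sequence $Y$ is stationary, ergodic and associated, with covariances $O(n^{-\alpha})$. Its marginal density $f_Y$ is smooth and positive, and $f_Y(1)<(2\pi)^{-1/2}$.

On the event $\{X_1>n\}$, which has probability $(1+n)^{-\alpha}$, the variables $Y_1,\dots,Y_n$ are independent $N(1,1)$. Conditionally on this event, their kernel estimator at $1$ converges in probability to $(2\pi)^{-1/2}$. Overestimation by a small fixed amount therefore has probability at least of order $n^{-\alpha}$. So under association alone, no polynomial covariance rate gives the one-sided exponential bound of Theorem 4.2.
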